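# A Short Proof that Optimizing Rank Dependent Utility in Decision Trees is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the complexity of sequential decision problems under rank dependent utility (RDU). Jeantet and Spanjaard (2008) showed that finding an RDU-optimal pure strategy in a decision tree is NP-hard, the probability transformation function being part of the instance. We give a simpler proof of their theorem. In our reduction from 3-SAT, a single count of leaves shows that the RDU value of a strategy is an increasing affine function of the number of satisfied clauses. All chance nodes are uniform and all utilities are small integers, so the same argument gives NP-hardness in the strong sense. A second, independent reduction shows that, with probabilities written in binary, the problem remains NP-hard for one fixed quadratic transformation function and three fixed utilities.

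## Introduction

An agent who plans under risk must choose among strategies, each of which leads to a lottery over consequences. The cost of finding the best strategy depends on the criterion used to rank these lotteries. For expected utility (EU), due to von Neumann and Morgenstern (1947), one backward pass through the decision tree is enough. Some common preferences are however out of reach of EU, as observed by Allais (1953).

**Example 1 (Kahneman and Tversky, 1979)** *Most subjects take a sure gain of 3000 rather than an 80% chance of 4000. Most also take a 20% chance of 4000 rather than a 25% chance of 3000. Under EU with $u(0)=0$, the first choice means $u(3000)>0.8\,u(4000)$, and the second means the opposite.*

Rank dependent utility (Quiggin, 1993) accounts for such choices by transforming probabilities. This has a computational price: Jeantet and Spanjaard (2008) proved that finding an RDU-optimal strategy in a decision tree is NP-hard. Sequential decision making with RDU was studied further by Jeantet and Spanjaard (2011), by Jeantet, Perny, and Spanjaard (2012) and, for distortion criteria in Markov decision processes, by Mirzanejad, Bourdache, and Mouaddib (2026). Hardness results in decision trees are also known for possibilistic Choquet integrals (Fargier, Ben Amor, and Guezguez, 2011) and for skew-symmetric bilinear utility with pure strategies (Gilbert and Spanjaard, 2017).

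The 2008 proof is the simplest one known to us (we have not consulted the text of the 2011 journal article). It encodes the clauses of a 3-SAT formula by utilities $1,11,111,\dots$ and probabilities $10^{-1},10^{-2},10^{-3},\dots$, and transforms probabilities by a step function with geometrically spaced thresholds. Three properties must then be established in turn:

- the value of a strategy depends only on the set of satisfied clauses;
- this value is known when every clause is satisfied;
- it strictly increases when a clause is added to the set.

The last property requires a comparison of two sums, each split into three parts, because adding a clause affects the terms of other clauses.

In this paper, we remove this interaction between clauses. From Jeantet and Spanjaard we keep the upper levels of the tree, with one decision node per variable, and the idea of using a step function to ignore how many times a clause is satisfied. The new ingredient lies in the leaves: satisfying clause $j$ moves probability from utility $j-1$ to utility $j$, and therefore changes only the $j$th term of RDU. The separation of scales becomes unnecessary, and one identity replaces the three properties. Since the exponentially large numbers disappear as well, we obtain NP-hardness in the strong sense.

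We begin with the definitions of RDU and of decision trees, and show on an example why decisions cannot be made separately. We then prove the theorem, and finish with a variant in which the transformation function is fixed.

## Rank Dependent Utility

We write $L=(p_1,u_1;\dots;p_k,u_k)$, with $u_1<\dots<u_k$, for the lottery that gives utility $u_i$ with probability $p_i$. Its *decumulative function* is $G_L(x)=\sum_{i:\,u_i\ge x}p_i$. A *probability transformation function* is a non-decreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. The rank dependent utility of $L$ is

$$RDU(L)=u_1+\sum_{i=2}^{k}(u_i-u_{i-1})\,\varphi(G_L(u_i)).$$

All the utilities in our reductions are integers in some range $\{0,\dots,m\}$. The definition then reads

$$RDU(L)=\sum_{j=1}^{m}\varphi(G_L(j)). \tag{1}$$

Indeed, in this sum the $u_1$ terms with $j\le u_1$ equal $1$, the $u_i-u_{i-1}$ terms with $u_{i-1}<j\le u_i$ equal $\varphi(G_L(u_i))$, and the terms with $j>u_k$ vanish.

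## Decision Tree

A *decision tree* is a finite rooted tree made of decision nodes, chance nodes and leaves. The edges leaving a chance node carry probabilities that sum to $1$, and each leaf carries a utility. A (pure) *strategy* selects one child at every decision node that it can reach. A reachable leaf has the probability obtained by multiplying the probabilities along its path. This defines the lottery induced by the strategy, and the RDU value of the strategy is that of this lottery.

Problem RDU-OPT is the following: given a decision tree with rational data and a function $\varphi$, find a strategy of maximum RDU value. When $\varphi$ is part of the instance, it will be piecewise constant or piecewise linear, and given by the list of its pieces. A problem is NP-hard *in the strong sense* if it remains NP-hard when all numerators and denominators are written in unary.

## Monotonicity and Independence

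Backward induction is valid for EU because replacing a sublottery by one that is at least as good never lowers the overall value. RDU lacks this monotonicity property.

**Example 2** *Let $\varphi(p)=1-(1-p)^2$. The sure lottery $(1,3)$ and the gamble $(\frac12,0;\frac12,4)$ both have value $3$. Suppose that a fair coin leads to one of two decision nodes, each offering these two options. Making the same choice at both nodes gives value $3$. Making different choices gives the lottery $(\frac14,0;\frac12,3;\frac14,4)$, whose value is $3\varphi(\frac34)+\varphi(\frac14)=\frac{13}{4}$.*

The best decision in one branch thus depends on the decisions in the other branches. Both reductions below exploit this dependence.

## Computational Complexity

We now prove the theorem of Jeantet and Spanjaard. They measure an instance by its number of decision nodes. The instances built below have total length polynomial in that number, so the result holds for either measure of size.

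**Proposition 1** *Problem RDU-OPT, with $\varphi$ part of the instance, is NP-hard. This holds in the strong sense, even if every chance node is uniform.*

**Proof.** We reduce from 3-SAT, which is NP-complete (Garey and Johnson, 1979):

INSTANCE: boolean variables $x_1,\dots,x_n$ and distinct clauses $c_1,\dots,c_m$ ($m\ge1$), each a set of three literals.

QUESTION: is there an assignment under which every clause contains a true literal?

The root of the tree is a decision node with a single child. This child is a chance node leading, with probability $1/n$ each, to decision nodes $D_1,\dots,D_n$. Node $D_i$ offers a choice between two chance nodes, one for the literal $x_i$ and one for the literal $\bar x_i$. Strategies are thus the same thing as truth assignments. The chance node of a literal $\ell$ has $m$ equiprobable leaves, numbered from $1$ to $m$. We set

$$\text{utility of leaf } j=\begin{cases} j & \text{if } \ell\in c_j,\\ j-1 & \text{otherwise,}\end{cases}\qquad\qquad \varphi(p)=\frac{\lceil mp\rceil}{m}.$$

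Function $\varphi$ is non-decreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. The tree has $n+1$ decision nodes and $2nm$ leaves, $\varphi$ has $m$ steps, and no numerator or denominator exceeds $\max(n,m)$. As $m\le(2n)^3$, the instance is built in time polynomial in $n$, even in unary.

Fix a strategy. Let $L$ be its lottery, and let $t_j\in\{0,\dots,n\}$ be the number of chosen literals that belong to $c_j$. The strategy reaches $nm$ equiprobable leaves, $n$ of each number. Those with utility at least $j$ are the $n(m-j)$ leaves numbered above $j$, together with $t_j$ of the leaves numbered $j$. Hence

$$G_L(j)=\frac{m-j+t_j/n}{m}. \tag{2}$$

Now $\lceil t_j/n\rceil$ equals $1$ if $c_j$ is satisfied, and $0$ otherwise. Writing $s$ for the number of satisfied clauses, we get from (1)

$$RDU(L)=\sum_{j=1}^{m}\frac{m-j+\lceil t_j/n\rceil}{m}=\frac{m-1}{2}+\frac{s}{m}.$$

An RDU-optimal strategy therefore satisfies as many clauses as possible. In particular, it satisfies all of them if and only if the formula is satisfiable. ∎

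**Example 3** *Table 1 gives the leaves obtained for the formula $(x_1\vee x_2\vee x_3)\wedge(\bar x_1\vee x_2\vee\bar x_3)\wedge(\bar x_1\vee\bar x_2\vee x_3)$. Here $\varphi$ rounds up to a multiple of $\frac13$.*

| | $x_1$ | $\bar x_1$ | $x_2$ | $\bar x_2$ | $x_3$ | $\bar x_3$ |
|---|---|---|---|---|---|---|
| leaf 1 | **1** | 0 | **1** | 0 | **1** | 0 |
| leaf 2 | 1 | **2** | **2** | 1 | 1 | **2** |
| leaf 3 | 2 | **3** | 2 | **3** | **3** | 2 |

Table 1: Utilities of the leaves, in bold when the literal belongs to the clause.

*For the choice $x_1,x_2,x_3$, the values of $G_L$ at $1,2,3$ are $1,\frac49,\frac19$. Thus $RDU(L)=1+\frac23+\frac13=2$, which corresponds to $s=3$. For the choice $\bar x_1,\bar x_2,\bar x_3$, they are $\frac69,\frac59,\frac29$. Thus $RDU(L)=\frac23+\frac23+\frac13=\frac53$, which corresponds to $s=2$.*

**Remark.** Jeantet and Spanjaard indicate in a footnote that their function $\varphi$ can be made strictly increasing. Ours can be made both strictly increasing and continuous. Note that $n\ge2$, and let $h$ be the piecewise linear function through $(0,0)$, $(\frac1n,1-\frac1{2m})$ and $(1,1)$. Set $\varphi(\frac{k+r}{m})=\frac{k+h(r)}{m}$ for $k\in\{0,\dots,m-1\}$ and $r\in[0,1]$. On the same tree, (1) and (2) give

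$$RDU(L)=\frac{m-1}{2}+\frac1m\sum_{j=1}^m h(t_j/n).$$

The last sum is at least $m-\frac12$ for a satisfying assignment, and at most $m-1$ for any other. An optimal strategy therefore still decides satisfiability, and all numerators and denominators remain polynomially bounded.

As in the original proof, function $\varphi$ above depends on the formula. If probabilities are written in binary, a single smooth function suffices, namely that of Example 2. To show this, we let chance draw an item with probability proportional to its weight. This device is familiar from subset sum reductions for multi-objective Markov decision processes (see Chatterjee, Majumdar, and Henzinger, 2006; Delgrange et al., 2020). Iancu, Petrik, and Subramanian (2015) use a similar encoding for the problem of comparing distortion risk measures.

**Proposition 2** *With probabilities written in binary, problem RDU-OPT is NP-hard even if $\varphi(p)=1-(1-p)^2$ and every utility belongs to $\{0,3,4\}$.*

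**Proof.** We reduce from PARTITION, which is NP-complete (Garey and Johnson, 1979):

INSTANCE: positive integers $a_1,\dots,a_n$, written in binary, with sum $A$.

QUESTION: is there a set $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}a_i=A/2$?

The only child of the root is a chance node leading to decision node $D_i$ with probability $a_i/A$, for $1\le i\le n$. Each $D_i$ offers the sure lottery $(1,3)$ and the gamble $(\frac12,0;\frac12,4)$. This tree is built in polynomial time.

A strategy is given by the set $I$ of indices at which it gambles. With $q=\sum_{i\in I}a_i/A$, its lottery is $L=(\frac q2,0;\,1-q,3;\,\frac q2,4)$, and

$$RDU(L)=3\,\varphi\!\left(1-\frac q2\right)+\varphi\!\left(\frac q2\right)=3+q-q^2=\frac{13}{4}-\left(q-\frac12\right)^2.$$

Hence an optimal strategy has $q=\frac12$ if and only if the answer to PARTITION is yes. ∎

## Conclusion

We have shown that the NP-hardness of RDU-OPT follows from one count of leaves, once each clause is given its own term in the RDU sum. The proof relies on nothing but the NP-completeness of 3-SAT, and gives hardness in the strong sense when $\varphi$ is part of the instance. The reduction from PARTITION gives hardness in the ordinary sense for a fixed quadratic $\varphi$ and three utilities.

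Like the original theorem, both propositions concern pure strategies. Our instances say nothing about the complexity of mixed strategies: in the trees of Propositions 1 and 2, tossing a fair coin at every node $D_i$ is optimal.
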